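\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\dv}{div}

\title{Converse Lipschitzian Estimates in Discrete-Time Constrained Control with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz estimates for the dynamic programming algorithm are usually deduced from the Lipschitz continuity of the admissible control sets in the Hausdorff metric. We ask when a one-step estimate, uniform over all Lipschitz utilities, implies this continuity in turn. For integrable additive noise, compact control sets and quasiconvex state spaces, we find the best constant in the converse estimate. It is the infimum of the Wasserstein speeds at which L\'evy processes with unit drift move the law of the noise. In dimension one the converse holds exactly when this law has a singular part. In the plane it can fail even for independent, purely singular coordinates. For a noise density of bounded variation we characterize the bounded multifunctions that satisfy the estimate. The results are applied to asset allocation with a minimum trade size.
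\end{abstract}

\begin{quote}\small
{\bf Key words.} Dynamic programming, multifunctions, Hausdorff metric, Wasserstein distance, L\'evy processes, singular measures.\\
{\bf AMS subject classifications.} 49L20, 49J53, 90C40, 60G51, 28A75.
\end{quote}

\bigskip

This paper studies how much regularity of the admissible control sets is needed for a Lipschitz estimate of the value function in discrete-time stochastic control.

Papi and Sbaraglia \cite{PS} reach such an estimate in two stages. They first give conditions for the admissible set $U(x)$ to be a Lipschitz function of the state in the Hausdorff metric. They then use the fact that $K\mapsto\max_K f$ has the same Lipschitz constant as $f$. Without noise the first stage cannot be avoided, because distance functions can serve as utilities. With an additive noise $Y$, only the averages $u\mapsto\E g(u+Y)$ are maximized, and these may fail to detect a fast motion of $U(x)$. For which laws of $Y$ is the first stage still necessary, and with what constant?

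Let $\Lambda$ be the largest Lipschitz constant of $x\mapsto\max_{u\in U(x)}\E g(u+Y)$ over all $1$-Lipschitz utilities $g$. For integrable $Y$ and a convex state space, we prove that the best constant in the inequality $\kappa\Lip(U)\le\Lambda$, over all compact-valued $U$, is
\[
\kappa=\inf_Z\ \lim_{t\downarrow0}\frac{W_1(Y+Z_t,\,Y)}{t}.
\]
Here $W_1$ is the Wasserstein distance between the laws. The infimum is over the integrable L\'evy processes $Z$, independent of $Y$, whose component along some unit vector has bounded variation and drift $1$. If $\kappa=0$, some non-Lipschitz $U$ has $\Lambda<\infty$. In dimension one, $\kappa$ lies between the singular mass of the law of $Y$ and twice that mass. In higher dimensions processes of unbounded variation cannot be left out of the formula.

The earlier results known to us give sufficient conditions. The closest are those of \cite{PS} and of Hinderer \cite{H}, who measures the control sets in the Hausdorff metric and the transition laws in the Kantorovich metric. Harder and Peitz \cite{HP} show that Gaussian noise smooths the value of a fixed policy. In nonlinear programming with smooth data, Rockafellar \cite{R} estimates the optimal value under a constraint qualification of second order. Aussedat \cite{Au} studies how far small symmetric shifts move a measure on the line in Wasserstein distance. We know of no earlier converse estimate in the presence of noise. L\'evy generators enter our proof much as they enter Wentzell's description of boundary conditions \cite{W}. One of our lower bounds for $\kappa$ rests on a theorem of De Philippis and Rindler \cite{DR}.

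Section \ref{MODEL} sets up the model. Section \ref{METRIC} introduces the version of the Hausdorff metric that is seen through the noise, and Section \ref{NOT} defines $\kappa$. The main results are stated and proved in Section \ref{MAIN}. Section \ref{APP} returns to the asset-allocation model of \cite{PS}.

\section{The Dynamic Programming Step}\label{MODEL}

Fix a linear subspace $V\neq\{0\}$ of $\R^m$, in which the controls act. Let $\Comp(V)$ be the family of its nonempty compact subsets. Consider the system
\[
x_{k+1}=F_k(x_k)+u_k+y_k\in X_{k+1},\qquad u_k\in U_k(x_k),\qquad k=0,\dots,N-1,
\]
where $X_k\subset\R^m$, the maps $F_k$ are Lipschitz, $U_k:X_k\to\Comp(V)$, and the $y_k$ are independent integrable random vectors with laws $p_k$. The value functions for a utility $g$ are
\[
J_N=g,\qquad J_k(x)=\max_{u\in U_k(x)}\E\,J_{k+1}(F_k(x)+u+y_k).
\]
A system $x_{k+1}=F(x_k,u_k)+y_k$ with $F$ continuous takes this form if $F(x,U_k(x))$ is regarded as the control set.

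We isolate one step. Throughout, $Y$ is an integrable random vector in $\R^m$ with law $p$. For $X\subset\R^n$ and $U:X\to\Comp(V)$ put
\begin{equation}\label{Lambda}
\Lambda_p(U)=\sup_{\Lip(g)\le1}\ \Lip\Big(x\mapsto\max_{u\in U(x)}\E\,g(u+Y)\Big).
\end{equation}
Lipschitz functions extend to $\R^m$ with the same constant, and translations preserve this constant. Hence
\begin{equation}\label{rec}
\Lip(J_k)\le\big(\Lip(F_k)+\Lambda_{p_k}(U_k)\big)\Lip(J_{k+1}).
\end{equation}
For the same reasons, any factor that can be used in (\ref{rec}) for all Lipschitz functions $J_{k+1}$ is at least $\Lambda_{p_k}(U_k)-\Lip(F_k)$. Thus a one-step estimate like that of \cite[Theorem 4.4]{PS} holds if and only if $\Lambda_{p_k}(U_k)<\infty$.

\section{The Hausdorff Metric Seen Through the Noise}\label{METRIC}

Let $\G$ be the set of functions $G(u)=\E g(u+Y)$, where $g$ is smooth and $1$-Lipschitz and its derivatives of every positive order are bounded. This set is convex, and it is invariant under translations, change of sign and addition of constants. It contains the linear functions of norm at most $1$. For $K_1,K_2\in\Comp(V)$ define
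\[
d_p(K_1,K_2)=\sup_{G\in\G}\Big|\max_{K_1}G-\max_{K_2}G\Big|.
\]
By mollification of $g$, $\Lambda_p(U)$ is the Lipschitz constant of $U$ for $d_p$. We keep the symbol $\Lip(U)$ for its Lipschitz constant in the Hausdorff metric $d_H$. Since every $G\in\G$ is $1$-Lipschitz, $d_p\le d_H$ and $\Lambda_p(U)\le\Lip(U)$. For convex sets the linear functions give $d_p=d_H$, so our question concerns nonconvex control sets.

Part $i)$ below is the usual duality for upper expectations; compare \cite{LL}.

\begin{prop}\label{basic}
Let $K_1,K_2\in\Comp(V)$.
\begin{description}
\item[$i)$] For each $a\in K_1$ there is a probability measure $\mu$ on $K_2-a$ such that $|\int G\,d\mu-G(0)|\le d_p(K_1,K_2)$ for all $G\in\G$.
\item[$ii)$] There are a constant $C_p$ and a convex $\Phi\in\G$ with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\min(|w|,|w|^2)\le C_p\Phi(w)$ for all $w$.
\item[$iii)$] $\min(d_H,d_H^2)\le C_p\,d_p$.
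\end{description}
\end{prop}

\begin{proof}
The probability measures on $K_2-a$ form a weakly compact convex set. The minimax theorem gives
\[
\min_\mu\sup_{G\in\G}\Big(G(0)-\int G\,d\mu\Big)=\sup_{G\in\G}\Big(G(0)-\max_{K_2-a}G\Big)\le d_p(K_1,K_2),
\]
and $i)$ follows because $\G=-\G$.

The function $G(u)=\E\sqrt{1+|u+Y|^2}$ has a continuous, positive definite Hessian. So $\Phi(w)=\frac12(G(w)-G(0)-\nabla G(0)\cdot w)$ is at least $c|w|^2$ for $|w|\le1$, with some $c>0$. By convexity it is at least $c|w|$ for $|w|\ge1$. This proves $ii)$. Part $iii)$ follows by taking $G=\Phi$ in $i)$.
\end{proof}

\section{Notations and Definitions}\label{NOT}

\begin{enumerate}
\item $\B_R$ is the closed ball of $V$ with centre $0$ and radius $R$. The total variation of a measure $T$ is $\|T\|$. The mass of the Lebesgue-singular part of a law $p$ is $s(p)$. For a unit vector $e$, $p_e$ is the law of $e\cdot Y$ on $\R$.

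\item Following \cite{PS}, $X$ has the property $(CON)$ with constant $a(X)$ if any $x_1,x_2\in X$ are joined in $X$ by an arc of length at most $a(X)|x_1-x_2|$. Such sets are also called quasiconvex. For convex sets $a(X)=1$.

\item A \emph{generator} $L=(b,A,\Pi)$ is an operator
\[
L\phi(u)=b\cdot\nabla\phi(u)+\tfrac12\tr(AD^2\phi(u))+\int\big(\phi(u+w)-\phi(u)-w\cdot\nabla\phi(u)\big)\Pi(dw),
\]
where $A$ is positive semidefinite and $\Pi$ is a positive measure on $\R^m\setminus\{0\}$ with $\int\min(|w|,|w|^2)\,d\Pi<\infty$. These are the generators of the integrable L\'evy processes $Z$; see \cite{S}. We call $L$ a generator \emph{on $V$} if $Z$ takes its values in $V$.

\item $L$ has \emph{drift $\gamma$ along} the unit vector $e$ if
\[
Ae=0,\qquad\int|e\cdot w|\,d\Pi<\infty,\qquad\gamma=e\cdot b-\int e\cdot w\,d\Pi .
\]
This means that $e\cdot Z_t$ equals $\gamma t$ plus the absolutely convergent sum of its jumps. In that case, at any point where $\nabla\phi(u)=\lambda e$,
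\begin{equation}\label{normal}
L\phi(u)=\lambda\gamma+\tfrac12\tr(AD^2\phi(u))+\int\big(\phi(u+w)-\phi(u)\big)\Pi(dw).
\end{equation}

\item The \emph{speed} of $L$ at $p$ is
\[
v_p(L)=\sup_{G\in\G}|LG(0)|=\sup_{G\in\G}\|LG\|_\infty\in[0,\infty].
\]
Let $Z$ be independent of $Y$. By Kantorovich duality, $W_1(Y+Z_t,Y)=\sup_{\G}|\E G(Z_t)-G(0)|$. Dynkin's formula bounds this by $t\,v_p(L)$, and $(\E G(Z_t)-G(0))/t\to LG(0)$ for each $G$. Hence $v_p(L)=\lim_{t\downarrow0}W_1(Y+Z_t,Y)/t$. Testing with $\Phi$ gives
\begin{equation}\label{moment}
\int\min(|w|,|w|^2)\,d\Pi\le C_p\,v_p(L).
\end{equation}

\item\label{move} Let $\theta$ be a Borel map with $|\theta(w)|\le|w|$ and $\int|\theta(w)-w|\,d\Pi<\infty$. \emph{Moving each jump $w$ to $\theta(w)$} means adding $\int(\phi(u+\theta(w))-\phi(u+w))\,d\Pi$ to $L\phi(u)$. The result is again a generator, and a drift along $e$ is unchanged. The speed changes by at most $\int|\theta(w)-w|\,d\Pi$.

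\item For a unit vector $e$ let $\Delta_e(p)=\inf_T\|ep-T\|$, where $T$ runs over the finite $\R^m$-valued measures whose divergence is a finite measure. These are the normal $1$-currents. Their link with the differentiability of Lipschitz functions is due to Alberti and Marchese \cite{AM}.
\end{enumerate}

\begin{Def}
$\kappa_V(p)$ is the infimum of $v_p(L)$ over the generators $L$ on $V$ that have drift $1$ along some unit vector of $V$.
\end{Def}

The choice $L=\partial_e$ shows that $\kappa_V(p)\le1$. Enlarging $V$ can only decrease $\kappa_V(p)$. A generator on $V$ with drift $\gamma\ge1$ along a unit vector of $V$ has speed at least $\kappa_V(p)$, as one sees on dividing it by $\gamma$.

\section{The Regularity Forced on the Control Sets}\label{MAIN}

\begin{teo}\label{T1}
Let $p$ be an integrable law on $\R^m$ and let $\kappa=\kappa_V(p)$.
\begin{description}
\item[$i)$] If $\kappa>0$ and $X$ has the property $(CON)$, then every $U:X\to\Comp(V)$ satisfies
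\[
\kappa\,\Lip(U)\le a(X)\,\Lambda_p(U).
\]
\item[$ii)$] For every $\eps>0$ there is a semialgebraic multifunction $U$ from an interval to $\Comp(V)$ with $\Lip(U)=1$ and $\Lambda_p(U)\le\kappa+\eps$.
\item[$iii)$] If $\kappa=0$, there is $U:[0,1]\to\Comp(V)$ with $\Lambda_p(U)\le1$ and $\Lip(U)=\infty$.
\end{description}
\end{teo}

So the converse holds exactly when $\kappa_V(p)>0$. The next result relates this condition to the singular part of $p$.

\begin{teo}\label{T2}
Let $p$ be an integrable law on $\R^m$.
\begin{description}
\item[$i)$] $\inf\{s(p_e):e\in V,\ |e|=1\}\le\kappa_V(p)\le2s(p)$. In particular, for $m=1$ we have $s(p)\le\kappa_\R(p)\le2s(p)$.
\item[$ii)$] $\Delta_e(p)\le\kappa_{\R e}(p)\le2\Delta_e(p)$ for every unit vector $e$. For the coordinate vectors $e_1,\dots,e_m$ we have $\sum_i\kappa_{\R e_i}(p)\ge s(p)$.
\item[$iii)$] There is a compactly supported law $p$ on $\R^2$, with independent and purely singular coordinates, such that $\kappa_{\R^2}(p)=0$. For this law every generator with drift $1$ along some unit vector and with paths of bounded variation has speed at least $1/\sqrt2$. In particular $\kappa_V(p)\ge1/\sqrt2$ for every line $V$.
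\end{description}
\end{teo}

\begin{oss}\label{rem}
By $i)$ and $ii)$, $p$ has a singular part if and only if the converse holds for controls along at least one coordinate axis. By $i)$, $\kappa_V(p)\ge p(\Sigma)$ for every Borel set $\Sigma$ of zero one-dimensional Hausdorff measure. If $p$ is carried by such a set, then $\Lambda_p(U)=\Lip(U)$ on convex state spaces. For $\dim V\ge2$ we do not have a general description of the laws with $\kappa_V(p)=0$ that avoids L\'evy processes.
\end{oss}

\begin{oss}
Theorem \ref{T1} does not come from an inequality $d_p\ge c\,d_H$. Aussedat \cite{Au} exhibits a singular law on $\R$ with $W_1(Y+h\xi,Y)=o(h)$, where $\xi$ is an independent symmetric sign. The sets $\{-h,0,h\}$ and $\{-h,h\}$ then have $d_H=h$ and $d_p=o(h)$, although $\kappa_\R(p)>0$. Thus no estimate like $i)$ of Theorem \ref{T1} holds for this law uniformly over two-point state spaces.
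\end{oss}

For regular noise we can say exactly what replaces Lipschitz continuity. For compact $K_1,K_2\subset\B_R$ let
\[
d_2(K_1,K_2)=\max_{z\in\B_{R+1}}\big|\dist(z,K_1)^2-\dist(z,K_2)^2\big|.
\]

\begin{teo}\label{T3}
On the nonempty compact subsets of $\B_R$, every integrable law satisfies
\[
d_H^2\le d_2\le(2R+1)(2+C_p)\,d_p .
\]
Suppose also that, for some $\beta\ge1$ and all unit vectors $e\in V$, the derivative $\partial_ep$ is a measure with $\|\partial_ep\|\le\beta$. Then $d_p\le\frac\beta2d_2$. Consequently a multifunction $U$ with values in $\B_R$ has $\Lambda_p(U)<\infty$ if and only if the functions $x\mapsto\dist(z,U(x))^2$, $z\in\B_{R+1}$, have a common Lipschitz constant.
\end{teo}

The extra hypothesis holds when $p$ has a density of bounded variation. For example, take $U(x)=\{u\in\B_1:x-|u|^2\le0\}$, $x\in[0,1]$. Then $\dist(z,U(x))^2=(\sqrt x-|z|)_+^2+(|z|-1)_+^2$ is $1$-Lipschitz in $x$. So (\ref{rec}) applies with $\Lambda_p(U)\le\beta/2$, although $U$ is only $\frac12$-H\"older.

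We begin with the proof of this last theorem. In it, and in everything leading to Theorem \ref{T1}, functions are restricted to $V$ and derivatives are taken in $V$.

\begin{proof}[Proof of Theorem \ref{T3}]
Taking $z\in K_1\cup K_2$ gives $d_H^2\le d_2$. Given $z\in\B_{R+1}$, let $a$ be a nearest point of $K_1$ and take $\mu$ from Proposition \ref{basic}. Then
\[
\dist(z,K_2)^2\le\int|a+w-z|^2d\mu=|a-z|^2+2(a-z)\cdot\!\int w\,d\mu+\int|w|^2d\mu .
\]
Linear functions give $|\int w\,d\mu|\le d_p$, and $\Phi$ gives $\int|w|^2d\mu\le(2R+1)C_pd_p$. Since $|a-z|\le2R+1$, the second inequality follows.

Under the extra hypothesis, integration by parts gives $|\partial_e^2G|\le\beta$ for $G\in\G$ and unit $e\in V$. Let $a$ maximize $G$ on $K_1$ and put $z=a+\nabla G(a)/\beta\in\B_{R+1}$. For all $u\in V$,
\[
G(u)\ge G(a)+\nabla G(a)\cdot(u-a)-\tfrac\beta2|u-a|^2=G(a)+\tfrac\beta2\big(|a-z|^2-|u-z|^2\big).
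\]
Choosing $u\in K_2$ nearest to $z$ yields $\max_{K_2}G\ge\max_{K_1}G-\frac\beta2d_2$.
\end{proof}

The idea behind Theorem \ref{T1} is as follows. If $U$ retreats quickly from a point, Proposition \ref{basic} replaces each lost control by a random one which lies outside a ball and has almost the same effect. The first lemma extracts a generator from these random replacements. Because the ball is curved, the limit may have a tangential diffusion in place of a drift. The second lemma excludes this when $\kappa_V(p)>0$.

\begin{lem}\label{limit}
Let $0<\eps_n\to0$, let $e_n\to e$ be unit vectors of $V$, and let $Q_n\to Q$ be symmetric operators on $V$. Put $q_n(w)=e_n\cdot w+\frac12Q_nw\cdot w$. Let $\mu_n$ be probability measures on a fixed ball $\B_R$ such that $q_n\ge\eps_n$ $\mu_n$-almost everywhere and
\begin{equation}\label{almost}
\Big|\int G\,d\mu_n-G(0)\Big|\le c\,\eps_n\qquad\forall\,G\in\G .
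\end{equation}
Then there is a generator $L=(b,A,\Pi)$ on $V$, with bounded jumps and $v_p(L)\le c$, which has a drift $\gamma$ along $e$ satisfying $\gamma+\frac12\tr(AQ)\ge1$.
\end{lem}

\begin{lem}\label{gauss}
If some generator on $V$ with bounded jumps has $A\ne0$ and finite speed, then $\kappa_V(p)=0$.
\end{lem}

We postpone their proofs and derive the theorem.

\begin{proof}[Proof of Theorem \ref{T1}]
We use twice the following standard fact. If $h$ is continuous on $[0,l]$ and $\limsup_{t'\uparrow t}\frac{h(t)-h(t')}{t-t'}\le c$ for every $t\in(0,l]$, then $h(t)-ct$ is nonincreasing.

\medskip\noindent{\bf Part $i)$.} We may assume that $\Lambda=\Lambda_p(U)$ is finite. Join $x_1$ to $x_2$ by an arc $x(t)$, $0\le t\le l\le a(X)|x_1-x_2|$, parametrized by length, and write $U_t=U(x(t))$. Fix $z\in U_0$. The function $h(t)=\dist(z,U_t)$ is continuous by Proposition \ref{basic} $iii)$. We claim that the upper limit above is at most $\Lambda/\kappa$.

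Otherwise there are $c'>\Lambda/\kappa$ and $t_n\uparrow t$ with
\[
\eps_n:=h(t)-h(t_n)\ge c'(t-t_n)>0 .
\]
Then $\eps_n\to0$ and $r_n:=h(t_n)\to h(t)>0$. Let $a_n=z+r_ne_n$ be a point of $U_{t_n}$ nearest to $z$. We may assume that $r_n>0$ and $e_n\to e$. Proposition \ref{basic} gives probability measures $\mu_n$ on the uniformly bounded sets $U_t-a_n$ which satisfy (\ref{almost}) with $c=\Lambda/c'$. Each $w\in U_t-a_n$ has $|r_ne_n+w|\ge r_n+\eps_n$. Squaring, we get
\[
e_n\cdot w+\frac{|w|^2}{2r_n}\ge\eps_n .
\]
So Lemma \ref{limit} applies with $Q_n=I/r_n$. The resulting generator has $A=0$ by Lemma \ref{gauss}, hence its drift is at least $1$. Thus $\kappa\le\Lambda/c'<\kappa$, a contradiction.

It follows that $\dist(z,U(x_2))\le l\Lambda/\kappa$ for every $z\in U(x_1)$. Exchanging $x_1$ and $x_2$ proves $i)$.

\medskip\noindent{\bf Part $ii)$.} Take a generator $L$ on $V$ with drift $1$ along $e\in V$ and $v_p(L)<\kappa+\eps$. Given $0<2\eta\le1\le R$, move the jumps with $|w|<2\eta$ to $w-(e\cdot w)e$, and those with $|w|>R$ to $0$. The speed changes by at most
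\begin{equation}\label{cost}
\int_{|w|<2\eta}|e\cdot w|\,d\Pi+\int_{|w|>R}|w|\,d\Pi .
\end{equation}
For small $\eta$ and large $R$ the new generator, again called $L$, still has speed less than $\kappa+\eps$. Its jumps have length at most $R$, and those shorter than $2\eta$ are orthogonal to $e$. We remove a growing cap from a large ball:
\[
U(t)=\B_{R+1}\setminus\{u:\ |u|<\eta,\ e\cdot u<t-\eta\},\qquad0\le t\le\eta .
\]
Let $t'<t$. Then $U(t)\subset U(t')$, and $u+(t-t')e\in U(t)$ for every $u\in U(t')\setminus U(t)$. The point $(t'-\eta)e\in U(t')$ is at distance $\min(t-t',t')$ from $U(t)$. Hence $\Lip(U)=1$, and the same holds on every interval $[0,t]$ with $t>0$.

Fix $G\in\G$. The function $J(t)=\max_{U(t)}G$ is continuous and nonincreasing. It suffices to prove that
\begin{equation}\label{dini}
\limsup_{t'\uparrow t}\frac{J(t')-J(t)}{t-t'}\le v_p(L),\qquad0<t\le\eta .
\end{equation}
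Choose $t_n\uparrow t$ realizing the upper limit, and let $u_n$ maximize $G$ on $U(t_n)$. If $u_n\in U(t)$ infinitely often, the limit is $0$. Otherwise a subsequence of $u_n$ converges to a point $u_*$ with $|u_*|\le\eta$ and $e\cdot u_*=t-\eta$, and $u_*$ maximizes $G$ on $U(t)$. Since
\[
J(t_n)-J(t)\le G(u_n)-G(u_n+(t-t_n)e),
\]
the upper limit is at most $\lambda:=-\partial_eG(u_*)$.

The set $U(t)$ contains $(u_*+e^\perp)\cap\B_{R+1}$. Therefore $\nabla G(u_*)=-\lambda e$, and $D^2G(u_*)\le0$ on $e^\perp$, which contains the range of $A$. Every jump from $u_*$ lands in $U(t)$: the short ones stay in $u_*+e^\perp$, the others end outside the open ball of radius $\eta$, and none leaves $\B_{R+1}$. By (\ref{normal}), $LG(u_*)\le-\lambda$. So $\lambda\le v_p(L)$, which proves (\ref{dini}).

\medskip\noindent{\bf Part $iii)$.} When $\kappa=0$ we may take $R=1$ above. Indeed, by (\ref{moment}) the second term in (\ref{cost}) is then at most $C_pv_p(L)$, which is as small as we wish. We obtain multifunctions $U^n$ on $[0,\eta_n]$ with $U^n(0)=\B_2$ and $\Lambda_p(U^n)\le1/n$. Let $I_n=[2^{-n},2^{1-n}]$, $n\ge1$, and define
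\[
U(0)=\B_2,\qquad U(x)=U^n\big(\min\{\eta_n,\ n\dist(x,\partial I_n)\}\big)\quad\text{for }x\in I_n .
\]
On each $I_n$ this map is $1$-Lipschitz for $d_p$, and it equals $\B_2$ at the endpoints. Hence $\Lambda_p(U)\le1$. Its Lipschitz constant for $d_H$ on $I_n$ is $n$.
\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{limit}]
{\bf (The generator).} Let $\Pi_n=\mu_n/\eps_n$. Testing (\ref{almost}) with linear functions and with $\Phi$ shows that $b_n=\int w\,d\Pi_n$ and $\int|w|^2d\Pi_n$ are bounded. Along a subsequence, $b_n\to b$ and the matrix-valued measures $(w\otimes w)\Pi_n$ converge weakly on $\B_R$. Their limit has the form $A\delta_0+(w\otimes w)\Pi$, where $A\ge0$ and $\Pi$ is the vague limit of $\Pi_n$ on $V\setminus\{0\}$.

For $\phi$ of class $C^2$ we have
\[
\phi(w)-\phi(0)-w\cdot\nabla\phi(0)=\Big(\int_0^1(1-t)D^2\phi(tw)\,dt\Big)w\cdot w,
\]
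and the matrix in brackets is continuous in $w$. Therefore $L=(b,A,\Pi)$ satisfies
\begin{equation}\label{conv}
\int(\phi_n-\phi_n(0))\,d\Pi_n\to L\phi(0)\qquad\text{whenever }\phi_n\to\phi\text{ in }C^2(\B_R).
\end{equation}
In particular $v_p(L)\le c$.

\medskip\noindent{\bf (Existence of the drift).} Let $q=\lim q_n$. The integrals $\int|q_n|\,d\Pi_n=\int q_n\,d\Pi_n$ are bounded by (\ref{conv}). Hence $\int|e_n\cdot w|\,d\Pi_n\le M$ for some $M$, and in the limit $\int|e\cdot w|\,d\Pi\le M$. Moreover, for every $\delta>0$,
\[
Ae\cdot e\le\liminf_n\int_{|w|<\delta}(e_n\cdot w)^2\,d\Pi_n\le M\delta .
\]
So $Ae=0$, and $L$ has a drift $\gamma$ along $e$. Note that $q$ is $\Pi$-integrable.

\medskip\noindent{\bf (Size of the drift).} Let $\chi_\delta$ be smooth and nondecreasing, with $\chi_\delta(t)=t$ for $|t|\le\delta$ and $|\chi_\delta(t)|\le\min(|t|,2\delta)$ for all $t$. Once $\eps_n\le\delta$, we have $\int\chi_\delta(q_n)\,d\Pi_n\ge1$. By (\ref{conv}) and (\ref{normal}),
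\[
1\le L(\chi_\delta\circ q)(0)=\gamma+\tfrac12\tr(AQ)+\int\chi_\delta(q)\,d\Pi .
\]
The last integral tends to $0$ with $\delta$, by dominated convergence.
\end{proof}

The next proof uses an exit time estimate. It reflects the classical fact that a L\'evy process with a Gaussian part can cross a level continuously \cite{Mi}.

\begin{proof}[Proof of Lemma \ref{gauss}]
Let $L=(b,A,\Pi)$ be the generator and $Z$ its process, started at $0$. Choose a unit vector $e\in V$ with $\sigma^2=Ae\cdot e>0$, and fix $M>0$.

\medskip\noindent{\bf (A barrier).} For $t>0$ let
\[
\Gamma(t)=M+|b|+\int(|w|-t)_+\,d\Pi .
\]
This function is continuous. It is integrable near $0$, since its last term has integral $\frac12\int|w|^2d\Pi$ over $(0,\infty)$. Define $\rho>0$ by $\int_0^\rho\Gamma=\sigma^2/2$. Let $\psi$ be the continuous function which vanishes on $(-\infty,0]$, is constant on $[\rho,\infty)$, and has $\psi'(t)=2\sigma^{-2}\int_t^\rho\Gamma$ on $(0,\rho)$. Then $0\le\psi'\le1$, $\psi'(0+)=1$, and $\psi(t)+\min(t,0)$ is concave on $\R$. Hence, for $0<t<\rho$ and all real $r$,
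\[
\psi(t+r)-\psi(t)-r\psi'(t)\le-\min(t+r,0)\le(|r|-t)_+ .
\]
So the generator of $-e\cdot Z$, applied to $\psi$ at $t\in(0,\rho)$, gives at most
\[
|b|-\Gamma(t)+\int(|w|-t)_+\,d\Pi=-M .
\]
Let $0<\eps<\min(1,\rho/6)$, and let $\psi_\eps$ be a mollification of $\psi$ by a nonnegative kernel supported in $(-\eps,\eps)$. It satisfies the same inequality on $(\eps,\rho-\eps)$. Thus $\phi(u)=\psi_\eps(2\eps-e\cdot u)$ is smooth, bounded and nonnegative, $\phi(0)\le3\eps$, and $L\phi\le-M$ in the slab $\{-\rho/2<e\cdot u<\eps\}$. By Dynkin's formula, the exit time $\tau$ of $Z$ from this slab has $\E\tau\le3\eps/M$.

\medskip\noindent{\bf (The exit law).} For $G\in\G$, the process $G(Z_t)-\int_0^tLG(Z_r)\,dr$ is a square integrable martingale whose predictable bracket is at most a constant times $t$. Since $\E\tau<\infty$, optional stopping gives
\[
|\E G(Z_\tau)-G(0)|\le3\eps\,v_p(L)/M .
\]
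Let $\mu_\eps$ be the law of the variable equal to $Z_\tau$ if $|Z_\tau|\le1$ and to $e$ otherwise. This replacement changes $\E G(Z_\tau)$ by at most
\[
2\,\E\big[|Z_\tau|;\,|Z_\tau|>1\big]\le2C_p\,\E\Phi(Z_\tau)\le6C_p\,\eps\,v_p(L)/M .
\]
So $\mu_\eps$ is carried by $\B_1$ and satisfies (\ref{almost}) with $c=3(1+2C_p)v_p(L)/M$. It gives no mass to the slab, and outside the slab
\[
e\cdot w+\frac4\rho(e\cdot w)^2\ge\eps .
\]
Let $\eps\to0$ and apply Lemma \ref{limit} with $Q=(8/\rho)\,e\otimes e$. The diffusion matrix $A'$ of the limit satisfies $A'e=0$, so $\tr(A'Q)=0$ and the drift is at least $1$. Hence $\kappa_V(p)\le c$. Since $M$ is arbitrary, $\kappa_V(p)=0$.
\end{proof}

It remains to evaluate $\kappa_V(p)$. We shall use two published results.
\begin{description}
\item[(DR)] If $T$ is a finite $\R^{m\times m}$-valued measure on $\R^m$ whose row-wise divergence is a finite measure, then $dT/d|T|$ has rank less than $m$ almost everywhere for the singular part of $|T|$ \cite[Corollary 1.13]{DR}.
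\item[(RP)] If $n_j$ are positive integers with $n_{j+1}\ge3n_j$, the Riesz products $\prod_{j\le k}(1+\cos n_jt)$ have mean $1$ over a period and converge weakly to a purely singular periodic measure \cite[Chapter V, \S7]{Z}.
\end{description}
Below, $g$ ranges over the functions used to define $\G$, and we use the identity $LG(0)=\int Lg\,dp$. For $h>0$ and $w\in\R^m\setminus\{0\}$ we write
\[
D_{h,w}\,g=w\cdot\nabla g+\frac{g(\cdot-hw)-g}{h}.
\]
This is the generator $(0,0,h^{-1}\delta_{-hw})$. It has drift $e\cdot w$ along every unit vector $e$.

\begin{proof}[Proof of Theorem \ref{T2}]
{\bf (Marginals).} We first show that if $L$ has drift $\gamma$ along $e$, then
\begin{equation}\label{marg}
v_p(L)\ge|\gamma|\,s(p_e).
\end{equation}
Let $K\subset\R$ be a compact Lebesgue null set. Choose $\zeta_n\in C_c^\infty(\R;[0,1])$ with $\zeta_n=1$ on $K$ and $\int\zeta_n\to0$, and put $g_n(y)=\int_{-\infty}^{e\cdot y}\zeta_n$. By (\ref{normal}), the corresponding $G_n\in\G$ satisfy
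\[
LG_n(0)=\gamma\int\zeta_n\,dp_e+\int(G_n(w)-G_n(0))\,d\Pi .
\]
The last integrand is bounded by $\min(|e\cdot w|,\int\zeta_n)$, so its integral tends to $0$. Thus $v_p(L)\ge|\gamma|\,p_e(K)$, and the supremum over $K$ gives (\ref{marg}). This proves the lower bound in $i)$.

\medskip\noindent{\bf (Upper bounds).} Put $f_t=g-g(\cdot-te)$. For $0\le t\le h$ we have $|f_t|\le h$ and $|\nabla f_t|\le2$. Hence, for any normal $1$-current $T$,
\[
\Big|\int D_{h,e}\,g\,dp\Big|=\Big|\frac1h\int_0^h\!\!\int e\cdot\nabla f_t\,dp\,dt\Big|\le2\|ep-T\|+h\|\dv T\| .
\]
Letting $h\to0$ gives $\kappa_{\R e}(p)\le2\Delta_e(p)$. Approximating the density of the absolutely continuous part of $p$ in $L^1$ by test functions gives $\Delta_e(p)\le s(p)$. Since $\kappa_V(p)\le\kappa_{\R e}(p)$ for $e\in V$, part $i)$ is proved.

\medskip\noindent{\bf (Lines).} Let $L$ be a generator on $\R e$ with finite speed and drift $1$ along $e$; the case of $-e$ is the same. Then $A=0$ and $\int|w|\,d\Pi<\infty$. Moving the small jumps to $0$ changes the speed as little as we wish, so we may assume that $\Pi$ is finite. With $\nu=p*\Pi-\|\Pi\|p$ we have
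\[
\Big|\int\partial_ef\,dp+\int f\,d\nu\Big|\le v_p(L)\,\|\nabla f\|_\infty\qquad\forall f\in C_c^\infty(\R^m).
\]
By the Hahn--Banach and Riesz theorems, the functional on the left equals $\int\nabla f\cdot dS$ for a vector measure $S$ with $\|S\|\le v_p(L)$. Then $T=ep-S$ has divergence $\nu$. Therefore $\Delta_e(p)\le\kappa_{\R e}(p)$.

Now let $T_1,\dots,T_m$ be normal $1$-currents, and let $T$ be the matrix measure with these rows. Write $T=Hp+T'$ with $T'\perp p$. Where $H\neq0$, the matrix $dT/d|T|$ is $p$-almost everywhere a positive multiple of $H$. So (DR) shows that $\det H=0$ almost everywhere for the singular part of $p$. If $H\xi=0$ and $|\xi|=1$, the rows $H_i$ satisfy $\sum_i|e_i-H_i|\ge\sum_i|\xi_i|\ge1$. Consequently
\[
\sum_i\|e_ip-T_i\|\ge\int\sum_i|e_i-H_i|\,dp\ge s(p),
\]
which completes $ii)$.

\medskip\noindent{\bf (The planar example).} The law will oscillate in the two coordinates at alternating scales. At each scale the process will run parallel to the stripes of that scale.

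Let $(\xi_j,b_j)=(e_1,e_2)$ for odd $j$ and $(\xi_j,b_j)=(e_2,e_1)$ for even $j$. Fix $0\le\varphi\in C_c^\infty(\R)$ with $\sum_{l\in\mathbb Z}\varphi(t+2\pi l)=1/(2\pi)$. For integers with $n_{j+1}\ge3n_j$ and numbers $h_j>0$, to be chosen, define
\[
f_k(y)=\varphi(y_1)\varphi(y_2)\prod_{j=1}^k\big(1+\cos(n_j\xi_j\cdot y)\big),\qquad
L_{i,k}=D_{h_i,b_i}+\sum_{j=i+1}^kD_{h_j,\,b_j-b_{j-1}}\quad(1\le i\le k),
\]
and put $L_{i,i-1}=0$. By (RP), the $f_k$ are probability densities. They converge weakly to a compactly supported law $p$ with independent, purely singular coordinates.

Suppose that $h_j$ and $n_j$ have been chosen for $j<k$. Take $h_k\le2^{-k}$ with $h_k\|\nabla f_{k-1}\|_{L^1}\le2^{-k}$. The Hessian of $u\mapsto\int g(u+y)f_{k-1}(y)\,dy$ has norm at most $\|\nabla f_{k-1}\|_{L^1}$. Taylor's formula therefore gives
\begin{equation}\label{ex1}
\Big|\int(L_{i,k}-L_{i,k-1})g\ f_{k-1}\,dy\Big|\le2^{-k},\qquad1\le i\le k .
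\end{equation}
The first order terms of $L_{i,k}$ telescope, so $L_{i,k}g=b_k\cdot\nabla g+P_{i,k}g$, where $P_{i,k}g$ is a finite linear combination of differences $g(\cdot+w)-g$. Since $b_k\perp\xi_k$, integration by parts along $b_k$ gives
\[
\int L_{i,k}g\ (f_k-f_{k-1})\,dy=\int\Big[f_{k-1}P_{i,k}g-(g-g(0))\,b_k\cdot\nabla f_{k-1}\Big]\cos(n_k\xi_k\cdot y)\,dy .
\]
The bracket is supported in a fixed compact set, and its gradient is bounded independently of $g$ and $n_k$. So the integral is $O(1/n_k)$, uniformly in $g$. Choose $n_k$ so large that its absolute value is at most $2^{-k}$ for all $i\le k$.

Adding these bounds and (\ref{ex1}) over the indices from $i$ to $k$, we obtain $|\int L_{i,k}g\ f_k\,dy|\le2^{2-i}$. As $k\to\infty$, $L_{i,k}g$ converges uniformly to $L_ig$, where $L_i=(0,0,\Pi_i)$ and
\[
\Pi_i=h_i^{-1}\delta_{-h_ib_i}+\sum_{j>i}h_j^{-1}\delta_{-h_j(b_j-b_{j-1})} .
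\]
This is a generator because $\sum h_j<\infty$, and $v_p(L_i)\le2^{2-i}$. All its jumps except the first are orthogonal to $e=(1,1)/\sqrt2$, so it has drift $1/\sqrt2$ along $e$. Letting $i\to\infty$ gives $\kappa_{\R^2}(p)=0$.

Finally, let $L$ have paths of bounded variation, that is, $A=0$ and $\int|w|\,d\Pi<\infty$. Put $b_*=b-\int w\,d\Pi$. Then $L$ has drift $e\cdot b_*$ along every unit vector $e$. If one of these drifts is $1$, some coordinate of $b_*$ has modulus at least $1/\sqrt2$, and (\ref{marg}) gives $v_p(L)\ge1/\sqrt2$.
\end{proof}

\section{An Application to Asset Allocation}\label{APP}

In the model of \cite[Section 5]{PS} the state $x=(S,B)$ records the amounts held in stocks and bonds. The manager sells fractions $u$ of the stocks and $v$ of the bonds, at proportional costs $\lambda^b,\lambda^s\in(0,1)$. The next state is
\[
S'=[S(1-u)+Bv(1-\lambda^s)]\,Y^s,\qquad B'=[B(1-v)+Su(1-\lambda^b)]\,Y^b .
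\]
We take utilities that are Lipschitz in $(\log S',\log B')$. The noise $Y=(\log Y^s,\log Y^b)$ is then additive. The role of the control set is played by the set $\mathcal R(x)$ of logarithms of the attainable positions after trading. In \cite{PS} the yields take finitely many values and the state spaces are convex. By Remark \ref{rem}, the best one-step constant in that setting is exactly $\Lip(\mathcal R)$.

The law of the yields matters once the constraints are nonconvex. Let $X\subset(0,\infty)^2$ be compact and convex, let $0<\delta<1$, and let $\ell:X\to[0,\delta]$ be any function. Suppose that $v=0$, and that the only restriction on $u\in[0,\delta]$ is a minimum trade size:
\[
u\,(\ell(x)-u)\le0,\qquad\text{that is,}\qquad u\in\{0\}\cup[\ell(x),\delta].
\]
Then $\mathcal R(x)$ is the image of this set under
\[
F(x,u)=\big(\log S+\log(1-u),\ \log(B+Su(1-\lambda^b))\big).
\]

\begin{prop}
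Let $Y$ be integrable, with law $p$.
\begin{description}
\item[$i)$] If the law of $\log Y^s$ has a nonzero singular part, then $\Lambda_p(\mathcal R)<\infty$ if and only if $\ell$ is Lipschitz.
\item[$ii)$] If $p$ has a density of bounded variation on $\R^2$, then $\Lambda_p(\mathcal R)<\infty$ if and only if $\ell^2$ is Lipschitz.
\end{description}
\end{prop}

\begin{proof}
Assume that $\Lambda_p(\mathcal R)<\infty$. Use only utilities that depend on the first coordinate, and remove the Lipschitz translation $\log S$. This gives $\Lambda_{p_{e_1}}(W)<\infty$, where
\[
W(x)=\{0\}\cup[\log(1-\delta),-\omega(x)],\qquad\omega=-\log(1-\ell).
\]
Take two states with $\omega=\omega(x)<\omega'=\omega(x')$. The point $z=-\omega'/2$ is at distance $\omega'/2$ from $W(x')$. Its distance from $W(x)$ is at most $(\omega-\omega'/2)_+\le\omega/2$. Hence
\[
d_H(W(x),W(x'))\ge\tfrac12(\omega'-\omega),\qquad d_2(W(x),W(x'))\ge\tfrac14(\omega'^2-\omega^2).
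\]
In case $i)$, Theorems \ref{T1} and \ref{T2} show that $\omega$ is Lipschitz. In case $ii)$, Theorem \ref{T3} shows that $\omega^2$ is Lipschitz. Since $\ell=1-\exp(-\omega)$ is a $1$-Lipschitz function of $\omega$ and $\ell\le\omega$, the same holds for $\ell$ and $\ell^2$ respectively.

Conversely, if $\ell$ is Lipschitz then so is $\mathcal R$, and $\Lambda_p(\mathcal R)\le\Lip(\mathcal R)$. In case $ii)$ the functions $G\in\G$ have uniformly bounded Hessians. So $\Psi(x,u)=G(F(x,u))$ satisfies $|\nabla_x\Psi|\le C$ and $|\partial_u^2\Psi|\le C$ on $X\times[0,\delta]$, with $C$ independent of $G$. A control $u$ that is admissible at $x$ but not at $x'$ has $\ell(x)\le u<\ell(x')$. Linear interpolation between $0$ and $\ell(x')$, which are both admissible at $x'$, gives
\[
\Psi(x',u)\le\max\{\Psi(x',0),\Psi(x',\ell(x'))\}+\tfrac C2\,u\,(\ell(x')-u).
\]
Here $u(\ell(x')-u)\le\ell(x')^2-\ell(x)^2$. Therefore $\Lambda_p(\mathcal R)\le C+\frac C2\Lip(\ell^2)$.
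\end{proof}

For instance, a threshold that grows like the square root of the excess of $S$ over a target level inside the state space gives a Lipschitz estimate for nondegenerate, jointly lognormal yields. The estimate fails as soon as the stock yield has an atom, however small.

\end{document}
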